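# Near-optimal scheduling and control over networks requires exponential time in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout approaches co-design transmission schedules and control inputs by a search that grows exponentially with the horizon. We show that no deterministic near-optimal method avoids an exponential worst-case effort for linear plants of growing order with Gaussian disturbances and quadratic cost. We consider a zero-order hold behind any token bucket that does not sustain a transmission at every step, and the scheduling of two or more actuators. In both setups, approximating the optimal average cost within a factor $2^{\Lambda^\varepsilon}$ is EXPTIME-hard and is impossible in deterministic time $O(2^{\Lambda^\varepsilon})$. Here, $\Lambda$ is the bit length of the data and $\varepsilon>0$ is a constant. No hypothesis such as P $\ne$ NP is needed, and the plants are stable, unconstrained and have a fixed number of inputs. For stable plants, exponential time also suffices. With a discounted cost, the lower bound applies already to the first scheduling decision of a near-optimal controller. Without disturbances and discounting, finding this decision is PSPACE-hard.

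## 1 Introduction

When a control loop is closed over a shared network, the controller must decide when to transmit, or to which actuator, in addition to what to send. Rollout approaches make these decisions jointly. They optimize over the schedules in a finite horizon and evaluate the remaining future under a periodic base schedule. Such schemes exist for actuator scheduling [2], for rate-constrained transmissions [3, 4] and for token bucket networks [5, 6]. They guarantee stability and, in suitable variants, a cost no larger than that of periodic control.

Their main drawback is the exponential number of schedules. Wildhagen and Allgöwer [1] reduced this burden by model predictive control (MPC) with periodically time-varying terminal ingredients, which guarantees convergence for any horizon at which the problem is initially feasible. This raises the question of whether some better choice of terminal ingredients, or an entirely different method, could also guarantee near-optimal performance at polynomial effort.

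Related design problems are known to be NP-hard, for instance minimal actuator placement [7] and sensor selection for linear quadratic Gaussian (LQG) control [8]; see the survey [9]. These results concern choices made offline, and they imply intractability only if P $\ne$ NP. Unconditional intractability is known for models with an explicit combinatorial state, such as queueing networks [10] and probabilistic planning [11]. To our knowledge, no such result exists for LQG control over a network. There, the plant is linear and time-invariant, the disturbance is additive, and the only discrete element is a fixed and very simple network.

In this paper, we answer the question in the negative for both Networked Control System (NCS) setups of [1]. For each fixed network that restricts the controller at all, we show that approximating the optimal average cost is EXPTIME-hard, even within a factor exponential in a power of the problem size. The same holds for event-triggered control with a zero-order hold and only an average-rate constraint. We also give an exponential-time algorithm for stable plants in the two setups of [1], and we prove hardness of the first online decision for discounted and for disturbance-free costs. The lower bounds are worst-case statements. The plant order grows and the cost matrices are ill-conditioned.

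The proof makes the schedule spell out an interactive proof, in which the controller is the prover and the disturbance supplies the verifier's coins. The interactive proof is a scaled-up form of the protocol of Goldwasser, Kalai and Rothblum [12], which rests on the sum-check method [13]. Interactive proofs were used earlier for hardness of planning in [14]. Our contribution is to enforce such a proof with nothing but delay lines, one first-order filter and a quadratic cost.

Section 2 introduces the setups. Section 3 encodes an interactive proof in a schedule, and Section 4 constructs a plant that checks it. Section 5 contains the complexity results, and Section 6 concludes.

Intervals of times contain only integers, and $|\cdot|$ is the Euclidean norm or the length of a string. EXPTIME and PSPACE are the classes of languages decidable in time $2^{\mathrm{poly}}$ and in polynomial space, respectively. Constants in $O(\cdot)$ may depend on the network.

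## 2 Scheduling and control over networks

### 2.1 NCS setups

Consider the plant and stage cost

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \ell(k)=x(k)^\top Qx(k)+u(k)^\top Ru(k),$$

with $Q,R>0$ and independent disturbances $w(k)\sim\mathcal N(0,W)$. There are no state or input constraints. The applied input $u$ passes through one of two networks.

*Token bucket.* Let $1\le g<c\le b$ be integers. If $\gamma(k)=1$, the controller chooses $u(k)$. If $\gamma(k)=0$, then $u(k)=u(k-1)$. The bucket level

$$\beta(k+1)=\min\{\beta(k)+g-c\gamma(k),\,b\}$$

must remain nonnegative. In the *rate-constrained variant*, this requirement is replaced by $\limsup_N\frac1N\mathbb E\sum_{k<N}\gamma(k)\le g/c$.

*Actuator scheduling.* The input is partitioned into $M\ge2$ blocks. The controller chooses $\sigma(k)\in[0,M-1]$ and the value of block $\sigma(k)$. All other blocks are zero.

In the excluded cases $g=c$ and $M=1$, the network imposes no restriction and the problem is ordinary LQG control.

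We treat the networks together. A *slot* is a time $k$ for the token bucket and a pair $(k,j)$ for actuator scheduling. It is *used* if $\gamma(k)=1$ or $\sigma(k)=j$, respectively. For a set $\mathcal S$ of slots, $t+\mathcal S$ denotes its shift by $t$ time steps. For the token bucket, let $v(k)=u(k)-u(k-1)$ and $\nu=g/c$. For actuator scheduling, let $v(k)=u(k)$ and $\nu=1$.

Each component of $v(k)$ then belongs to one slot. It is free if that slot is used and zero otherwise. In the long run, at most $\nu$ slots per step are used in expectation.

### 2.2 Cost criteria

A *policy* is any causal, possibly randomized rule with access to the state. We consider the average and the discounted cost

$$J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\ell(k),\qquad V=\mathbb E\sum_{k\ge0}\vartheta^k\ell(k),\quad \vartheta\in(0,1],$$

and denote their infima over all policies by $J^*$ and $V^*$.

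The network parameters are fixed. An *instance* consists of the remaining data, including the initial conditions, given as rational numbers of total bit length $\Lambda$.

**Definition 1.** To *approximate* $J^*$ within a factor $F$ is to return a number in the real interval $[J^*,FJ^*]$. A first decision $\gamma(0)$ or $\sigma(0)$ is *$F$-acceptable* if some policy that starts with it has $V\le FV^*$.

The controller can recover $w(k)$ from the states. It can therefore *imitate* a policy for a virtual plant whose disturbance is coupled with $w(k)$. The next lemma bounds the resulting error.

**Lemma 1.** Let $A$ be Schur. There is $\Gamma\le2^{\mathrm{poly}(\Lambda)}$, depending only on $A,B,Q,R$, with the following property. If the initial states, inputs and disturbances of two $N$-step trajectories differ by a total mean square $E$, then the square roots of their expected costs differ by at most $\Gamma\sqrt E$.

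*Proof.* The solution of $P-A^\top PA=I$ is rational and of polynomial length. Since $P\ge I$ and $A^\top PA\le(1-1/\|P\|)P$, we have $\sum_k\|A^k\|\le2\|P\|^{3/2}$. The claim follows from Young's convolution inequality and Minkowski's inequality. ∎

## 3 Schedules as interactive proofs

### 3.1 Writing bits into a schedule

We represent the bits 0 and 1 by slot sets $\mathcal C_0,\mathcal C_1$, called *cells*, with times in $[0,d)$. A bit sequence $(e_j)$ is *spelled* by the schedule $\bigcup_j(jd+\mathcal C_{e_j})$. The *marker* $\mathcal M$ is the slot set that spells 0110 on $[0,4d)$.

**Lemma 2.** For each network, there are $d\ge1$ and distinct cells with $\nu d$ slots each such that the following holds.

(a) Every bit sequence can be spelled. For the token bucket, $d\le c$ and $0\in\mathcal C_0$, and if $\beta(0)=c-g$, then the level is $c-g$ after every cell.

(b) Suppose that a schedule spells a bit sequence, and that its used slots in $[t,t+4d)$ contain $t+\mathcal M$ or are contained in it. Then $d$ divides $t$, and these slots are exactly $t+\mathcal M$.

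*Proof.* For actuator scheduling, take $d=1$ and $\mathcal C_e=\{(0,e)\}$. Both claims are immediate.

For the token bucket, let $d=c/\gcd(g,c)\ge2$. Given $(e_j)$, define

$$\beta(jd+1)=c\,e_j,\qquad \beta(k)=g(k-1)\bmod c\quad\text{for all other }k.$$

The number $\beta(k)+g-\beta(k+1)$ is a multiple of $c$ strictly between $-c$ and $2c$. Hence it equals $c\gamma(k)$ with $\gamma(k)\in\{0,1\}$. This schedule is admissible because $0\le\beta\le c\le b$, and $\beta(jd)=c-g$. We have $\gamma(jd)=1-e_j$ and $\gamma(jd+1)=e_j$, while the other decisions in $[jd,(j+1)d)$ do not depend on the bits. This defines the cells and proves (a).

For (b), let $\beta_{\mathcal M}$ be the level sequence of the marker. The inclusion implies that $\Delta(k)=\beta(t+k)-\beta_{\mathcal M}(k)$ is monotone on $[0,4d]$. If $d\nmid t$, then $\beta(t+jd+1)$ does not depend on $j$, whereas $\beta_{\mathcal M}(jd+1)$ takes the values $0,c,c,0$. This contradicts monotonicity. Thus $d\mid t$, so $\Delta(0)=\Delta(4d)=0$ and $\Delta\equiv0$. ∎

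For the bucket $g=1$, $c=8$, $b=22$ used in [1], the cells are the transmission patterns 10000000 and 01000000.

### 3.2 The verifier

Fix a language $\mathcal L$ and a string $z$. A *verifier* consists of an initial configuration and a Boolean circuit, both computable from $z$ in polynomial time. In each round $j=1,2,\dots$, a fair coin is tossed and shown to a prover, who replies with one bit. The circuit then updates the configuration from the coin and the reply. Some configurations are rejecting.

The verifier ignores the first three rounds and the fourth coin. The fourth reply is the *claim*, where 1 means $z\in\mathcal L$ and 0 means $z\notin\mathcal L$.

**Lemma 3** (cf. [12, 13]). For $\mathcal L\in$ EXPTIME, there are a verifier and a power of two $T\le2^{\mathrm{poly}(|z|)}$ such that:

- after a true claim, some strategy of the prover is never rejected;
- after a false claim, every strategy is rejected before round $T$ with probability at least $1/2$.

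For $\mathcal L\in$ PSPACE, the verifier can ignore all coins and reject every false claim.

*Proof.* For PSPACE, the verifier decides $\mathcal L$ itself, one machine step per round.

For EXPTIME, the computation tableau gives a layered NAND circuit of depth at most $2^q$ and width $2^q$, with $q=\mathrm{poly}(|z|)$. Its wiring and input values are computable in polynomial space. Let $\mathbb F$ be the smallest field of characteristic two with at least $10q2^q$ elements. Let $F_i:\mathbb F^q\to\mathbb F$ be the multilinear extension of the values in layer $i$. Let $E_i(\mathbf a,\mathbf b,\mathbf b')$ be the multilinear extension of the indicator that gate $\mathbf a$ in layer $i+1$ has inputs $\mathbf b,\mathbf b'$. Then

$$F_{i+1}(\mathbf a)=\sum_{\mathbf b,\mathbf b'\in\{0,1\}^q}E_i(\mathbf a,\mathbf b,\mathbf b')\bigl(1-F_i(\mathbf b)F_i(\mathbf b')\bigr),$$

because both sides are multilinear in $\mathbf a$ and agree at Boolean points. The verifier can evaluate $E_i$ and $F_0$ in polynomial space by summation.

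The claim asserts one value in the top layer. An asserted value of $F_{i+1}$ is reduced to one of $F_i$ as follows.

1. The $2q$ summation variables are removed in turn. For each, the prover sends a polynomial of degree at most two, purportedly the partial sum as a function of that variable. The verifier checks that its values at 0 and 1 add up to the current assertion. Its value at a fresh random point becomes the next assertion.
2. The assertion now concerns the summand at some $(\mathbf b,\mathbf b')\in\mathbb F^{2q}$. The prover sends a polynomial of degree at most $q$, purportedly $\lambda\mapsto F_i(\mathbf b+\lambda(\mathbf b'-\mathbf b))$. The verifier checks the assertion using its values at 0 and 1. Its value at a fresh random $\lambda$ is the assertion about $F_i$.

The final assertion about $F_0$ is checked directly. A truthful prover passes all checks. To pass a check on a false assertion, the prover must send a wrong polynomial, which agrees with the right one at no more points than the degree bound. A false claim therefore survives with probability at most $5q2^q/|\mathbb F|\le1/2$.

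Each message has polynomial length and is stored before the next coins are used. The verifier needs polynomial space and exponential time, and one of its steps is a circuit of polynomial size. ∎

### 3.3 Words

One round is encoded by a *word* of $L$ bits. A word starts with 0110 and continues with payload bits, each followed by a 0. In a concatenation of words, 0110 thus occurs only at word starts. For an integer $K$ fixed below, the payload consists, in this order, of

- $2K$ *digits* $e_1,\dots,e_{2K}$, of which $e_1$ is the coin,
- the reply,
- a counter modulo $T$ and a configuration,
- auxiliary bits.

Counting from 0, digit $i$ is bit $2i+2$ of the word. The *digit value* $\sum_i2^{-i}(2e_i-1)$ ranges over the odd multiples of $2^{-2K}$ between $-1$ and $1$. It is positive exactly if $e_1=1$.

From one word to the next, the counter must increase by one modulo $T$. If the new counter is zero, the configuration must be the initial one. Otherwise, it must result from the previous configuration and the new coin and reply. It must never be rejecting.

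These requirements can be expressed by a single linear equation. Write them as a NAND circuit, and store its gate values in the auxiliary bits of the later word. A bit $o$ is the NAND of $i_1,i_2$ exactly if $i_1+i_2+2o-o'=2$ for some further bit $o'$. One more equation fixes the output of the circuit. Each equation has an integer defect of modulus at most 3. After multiplication by distinct powers of 4, their sum therefore holds only if all of them hold. We obtain

$$\sum_{i=0}^{2L-1}h_i\,(s's)_i=h_*, \tag{1}$$

where $s's$ is the concatenation of two $L$-bit strings. The coefficients are integers, and $H=|h_*|+\sum_i|h_i|\le2^{\mathrm{poly}(|z|)}$ does not depend on $K$.

Call $s',s$ *consistent* if (1) holds. Consistency implies the requirements. Conversely, whenever they hold, the auxiliary bits of $s$ can be set in polynomial time so that (1) holds.

Finally, set

$$K=(|z|+\log_2T+\lceil\log_2H\rceil)^2,\quad \delta=2^{-K},\quad \eta=\delta^3,\quad \rho=1-\eta,\quad \theta=\delta^{1.2},$$

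$$p=Ld,\qquad D=(8d(T+1)+2)\,p.$$

As $|z|\to\infty$, each of $p,T,H,D$ is $\delta^{-o(1)}$. We assume throughout that $|z|$ is sufficiently large.

## 4 Application to Networked Control Systems

### 4.1 A plant that checks the schedule

The plant contains a slowly varying *carrier* $a$ and a white signal $\xi$,

$$a(k+1)=\rho a(k)+w_a(k),\qquad \xi(k+1)=w_\xi(k),$$

where $w_a,w_\xi$ are independent with variances $1-\rho^2$ and $1$. The state $x(k)$ stores the latest $3p$ values of $a$ and $\xi$, together with $u(k-1),\dots,u(k-3p)$. Hence $A$ has only the eigenvalues $0$ and $\rho$. Initially, $a(0)=1$, all other entries are zero, and $\beta(0)=c-g$.

Let $\mathcal Z$ be the set of slots with times in $[0,4d)$ that are not in $\mathcal M$. For actuator scheduling, only actuators 0 and 1 count here, and each further actuator gets one dummy input. We associate five *variables* with slot sets:

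| Variable | $y^0$ | $y^1$ | $f$ | $\zeta^1$ | $\zeta^2$ |
|---|---|---|---|---|---|
| Slot set | $\mathcal C_0$ | $\mathcal C_1$ | $\mathcal M$ | $\mathcal Z$ | $\mathcal Z$ |

For each variable and each slot $o$ in its set, the plant has one input, which belongs to the actuator of $o$. The value of $v$ on this input in slot $t+o$ is a *copy* of the variable with index $t$. Every component of every $v(k)$, other than a dummy, is exactly one copy. This gives at most $8c$ inputs for the token bucket, and at most seven inputs per actuator.

Define $y^0_t,y^1_t,f_t$ as their first copies and $\zeta^1_t,\zeta^2_t$ as the sums of their copies. Let $y_t=y^0_t+y^1_t$. The *residual* $r(t)$ lists the differences between $y^0_t,y^1_t,f_t$ and each of their other copies, as well as

$$\sum_{i=0}^{d-1}y_{t-i}-a(t),\qquad y_t-y_{t-d},\qquad \sum_{i=0}^{p-1}f_{t-i}-a(t),\qquad f_t-f_{t-p}, \tag{2}$$

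$$\frac1H\Bigl(\sum_{i=0}^{2L-1}h_i\,y^1_{t-2p+id}-h_*\,y_{t-d}\Bigr)-\zeta^1_t, \tag{3}$$

$$\sum_{i=1}^{2K}2^{-i}\,(y^1-y^0)_{t-p+(2i+2)d}-\delta\,\xi(t-p)-\zeta^2_t. \tag{4}$$

All terms are stored in the state at time $t+4d$, so $r(t)=Cx(t+4d)$ for a constant matrix $C$. We choose

$$Q=C^\top C+\eta^6I,\qquad R=\eta^6I.$$

The instance is computable in polynomial time and has size $K^{O(1)}$.

The residuals (2) force the schedule to consist of cells and to contain a marker every $p$ steps. Residual (3) tests consistency, and (4) forces the digits to quantize the disturbance. A time-invariant plant applies the last two tests at every time shift. The slack variables $\zeta^1,\zeta^2$ can cancel them at all shifts except at a marker.

### 4.2 The cost of a successful proof

Suppose that the prover has a strategy that is never rejected. The *truthful policy* spells a word $s_j$ on each interval $[jp,(j+1)p)$. Let $\alpha_j=a(jp)$, which is nonzero almost surely.

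1. The digit value of $s_j$ is the one nearest to $\delta\xi(jp)/\alpha_j$, with ties resolved upward. The word $s_0$ has the initial configuration, and its counter, reply and auxiliary bits are zero. Each later word is consistent with its predecessor and carries the reply of the prover's strategy.
2. If a cell with bit $e$ starts at $t\in[jp,(j+1)p)$, all copies of $y^e_t$ equal $\alpha_j$. So do all copies of $f_{jp}$.
3. If $t\ge0$ and $p\nmid t$, then some slot in $t+\mathcal Z$ is used, by Lemma 2(b). In the first such slot, the copies of $\zeta^1_t,\zeta^2_t$ are set so that (3) and (4) vanish. The required values are known at time $t$.
4. All other copies are zero.

We call these values of $v$ *planned*. For the token bucket, the held input accumulates them, so we add a small leak. The term $-\eta^3u(jp-1)$ is added to the planned $v(jp)$. This is admissible because every word starts with 0 and $0\in\mathcal C_0$.

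**Lemma 4.** The truthful policy has the following properties.

(a) Suppose that the disturbance is zero before some time $k_0\in[0,5p]$ and acts from then on. Then $\mathbb E\,\ell(k)\le\delta^{3-o(1)}$, uniformly in $k\ge2p+4d$.

(b) If $w\equiv0$ and (4) is deleted, then $\sum_{k\ge2p+4d}\ell(k)\le\delta^{3-o(1)}$.

*Proof.* For (a), consider first the planned values and $t\ge2p$. The differences between copies vanish. Each nonzero residual in (2) is a difference of two values of $a$ at most $p$ steps apart. Its mean square is at most $2(1-\rho^p)\le2p\eta$. Residual (3) vanishes unless $t=jp$. In that case, (1) bounds it by $|\alpha_{j-1}-\alpha_{j-2}|$.

Residual (4) vanishes unless $t=(j+1)p$, where it is a quantization error. With $\xi=\xi(jp)$, this error is at most $\delta^2|\alpha_j|$ if $\delta|\xi|\le|\alpha_j|$, and at most $\delta|\xi|$ otherwise. The variable $a(k)$ is Gaussian with second moment between $1/2$ and $1$. Its variance is therefore at least $1/4$ or its mean is at least $1/2$. In either case,

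$$\mathbb P(|a(k)|\le\lambda)=O(\lambda)\quad\text{uniformly in }k. \tag{5}$$

Since $\xi$ is independent of $a$, the mean square of (4) is $O(\delta^4+\delta^3\mathbb E|\xi|^3)=O(\delta^3)$. All planned values have mean square $O(1)$. This proves (a) for actuator scheduling.

For the token bucket, let $U_j=u(jp-1)$, and let $S_j$ be the sum of the planned values in $[jp,(j+1)p)$. Then

$$U_{j+1}=(1-\eta^3)U_j+S_j. \tag{6}$$

The sum $S_j$ involves $\alpha_{j-3},\dots,\alpha_j$, with coefficients of size $O(p)$ determined by the words. It also involves values $\xi(t)$ with $p\nmid t$, each of which occurs only once. These values are independent of the words, so their part of $U_j$ has mean square $O(p\eta^{-3})$. The remaining part is $\sum_{l<j}G_l\alpha_l$, with $|G_l|=O(p)(1-\eta^3)^{j-l}$.

Let $\mathcal A$ be generated by $|\alpha_l|$ and $\xi(lp)\operatorname{sgn}\alpha_l$ for $l<j$. The words, and hence the $G_l$, are $\mathcal A$-measurable. By symmetry, the variables $\xi(lp)\operatorname{sgn}\alpha_l$ are independent of $a$. The Gaussian transition densities then show that, given $\mathcal A$, a sign pattern of $(\alpha_l)$ has probability proportional to

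$$\exp\sum_l c_l\operatorname{sgn}(\alpha_l\alpha_{l+1}),\qquad c_l\ge0,$$

where steps without disturbance preserve the sign. The signs of the products $\alpha_l\alpha_{l+1}$ are thus conditionally independent with nonnegative means. It follows that $\mathbb E[\alpha_l\alpha_{l'}\mid\mathcal A]\ge0$. Since $\mathbb E\,\alpha_l\alpha_{l'}\le\rho^{|l-l'|}$, we get

$$\mathbb E\Bigl|\sum_{l<j}G_l\alpha_l\Bigr|^2\le O(p^2)\sum_{l,l'<j}(1-\eta^3)^{2j-l-l'}\rho^{|l-l'|}=O(p^2\eta^{-4}).$$

Therefore $\mathbb E|u(k)|^2=O(p^2\eta^{-4})$ for all $k$. A residual involves at most four leak terms, with bounded coefficients, so the leak changes it by $O(p^2\eta^2)$ in mean square. The terms $\eta^6I$ in $Q$ and $R$ contribute $O(p^3\eta^2)$. This proves (a).

For (b), we have $a(k)=\rho^k$. The planned residuals are $O(p\eta\rho^{t-2p})$, so their squares sum to $O(p^2\eta)$. The norms of all planned values sum to $O(p/\eta)$. By (6) and Young's inequality, $\sum_j|U_j|^2=O(p^2\eta^{-5})$. The leak and the terms $\eta^6I$ therefore contribute $O(p^4\eta)$ in total. ∎

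### 4.3 Small residuals force a correct transcript

Now consider an arbitrary trajectory and a window $\mathcal I=[t_0,t_0+D)$. Let $t_y\in(t_0-d,t_0]$ and $t_f\in(t_0-p,t_0]$ be the first maximizers of $|y_t|$ and $|f_t|$ in these ranges, and let $y_*=y_{t_y}$. A *grid interval* is an interval $[t,t+d)$ with $t\equiv t_y\pmod d$. It is *pure* if its used slots are exactly $t+\mathcal C_0$ or $t+\mathcal C_1$.

**Lemma 5.** Suppose that $|a(t_0)|\ge\delta^{0.1}$ and $|r(t)|\le\theta$ for all $t\in\mathcal I$.

(a) In every grid interval $[t,t+d)\subseteq\mathcal I$, the used slots include $t+\mathcal C_0$ or $t+\mathcal C_1$.

(b) Let $t\equiv t_f\pmod p$. Suppose that all grid intervals meeting $[t-2p,t+4d)$ lie in $\mathcal I$ and are pure. Then $t\equiv t_y\pmod d$, and the two $L$-bit strings spelled on $[t-2p,t)$ are consistent.

(c) If in addition $|\xi(t-p)|\ge\delta^{0.1}$, then the coin of the second string is 1 exactly if $y_*\xi(t-p)>0$.

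Parts (a) and (b) remain true if (4) is deleted.

*Proof.* The sums in (2) at time $t_0$ show that $|y_*|$ and $|f_{t_f}|$ are at least $(\delta^{0.1}-\theta)/p=\delta^{0.1+o(1)}$. The differences in (2) show that, within $\mathcal I$, the sequences $y$ and $f$ stay within $D\theta=\delta^{1.2-o(1)}$ of these values along their residue classes.

At the start $t$ of a grid interval, we thus have $|y_t|>2\theta$, so $|y^e_t|>\theta$ for some $e$. All copies of $y^e_t$ are then nonzero, which proves (a).

In the same way, all copies of $f_t$ in (b) are nonzero, so $t+\mathcal M$ is used. By Lemma 2(b), $t$ lies on the grid and no slot in $t+\mathcal Z$ is used. Hence $\zeta^1_t=\zeta^2_t=0$.

In a pure interval starting at $t'$ with bit $e$, some copy of $y^{1-e}_{t'}$ is zero. Therefore

$$|y^{1-e}_{t'}|\le\theta,\qquad |y^e_{t'}-y_*|\le(D+1)\theta.$$

Substituting into (3) bounds the defect of (1) by $H(D+2)\theta/|y_*|<1$. The defect is an integer, so it is zero. This proves (b).

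Substituting into (4) shows that $y_*$ times the digit value differs from $\delta\xi(t-p)$ by at most $(2D+3)\theta<\delta^{1.1}$. The two therefore have the same sign, which proves (c). ∎

## 5 Complexity of scheduling and control

### 5.1 The optimal cost

We can now prove the main result.

**Theorem 1.** Fix a token bucket with $g<c\le b$, its rate-constrained variant, or actuator scheduling with $M\ge2$. There is $\varepsilon>0$ such that approximating $J^*$ within a factor $2^{\Lambda^\varepsilon}$ is EXPTIME-hard, and no deterministic algorithm does so in time $O(2^{\Lambda^\varepsilon})$. This holds even if $A$ is Schur, $W>0$, and the plant has at most $8c$ inputs or at most seven inputs per actuator, respectively.

*Proof.* Let $\mathcal L\in$ EXPTIME. Modify the verifier of Lemma 3 so that it also rejects the claim 0, and construct the plant. If $z\in\mathcal L$, then Lemma 4(a) with $k_0=0$ gives

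$$J^*\le\delta^{3-o(1)}. \tag{7}$$

Now let $z\notin\mathcal L$, and consider any policy and a window $\mathcal I=[t_0,t_0+D)$ with $t_0>0$.

*Invalid blocks.* The quantities $t_y,t_f,y_*$ are determined before time $t_0+4d$. Let $\tau_j=t_f+(j+2)p$ for $j\ge0$, so that $\tau_0>t_0+4d$. Define $s_j\in\{0,1\}^L$ by letting bit $i$ be 1 exactly if all of $\tau_j+id+\mathcal C_1$ is used. Let $\chi_j=1$ if $\xi(\tau_j)$ has the sign of $y_*$, counting zero as positive, and let $\chi_j=0$ otherwise. Then $\chi_j$ is a fair coin given the history before $\tau_j$, and this history determines $s_{j-1}$.

For $l\in[0,4d)$, *block* $l$ consists of the $2T+1$ strings starting at index $(2T+2)l$. Call it *valid* if consecutive strings are consistent and every string $s_j$ after the first has the coin $\chi_j$.

In a valid block, the verifier restarts within $T$ rounds, at an index determined by the first string. It then completes a run with fair coins without rejecting. By Lemma 3, a block is valid with probability at most $1/2$. The number $X\le4d$ of invalid blocks thus satisfies $\mathbb EX\ge2d$.

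*Counting slots.* Let $\mathcal G$ be the event that the hypotheses of Lemma 5 hold and $|\xi(t)|\ge\delta^{0.1}$ throughout $\mathcal I$. By (5) and Markov's inequality,

$$\mathbb P(\mathcal G^c)\le\theta^{-2}\sum_{t\in\mathcal I}\mathbb E|r(t)|^2+O(D\delta^{0.1}). \tag{8}$$

To a block starting at index $j$, assign the grid intervals that meet $[\tau_j,\tau_{j+2T+1}+4d)$. They lie in $\mathcal I$, and no interval is assigned to two blocks because $p\ge5d$. On $\mathcal G$, parts (b) and (c) of Lemma 5 show that each invalid block has an impure interval. By part (a), each of the at least $D/d-1$ grid intervals in $\mathcal I$ uses at least $\nu d$ slots, and an impure one uses at least one more.

On $\mathcal G$, the number $Y$ of used slots in $\mathcal I$ is therefore at least $\nu D-d+X$. This bound is at most $2D$, so

$$\mathbb EY\ge\nu D+1-2D\,\mathbb P(\mathcal G^c).$$

Average this inequality over the windows $t_0=D,2D,\dots$. The network limits the upper long-run average of $\mathbb EY$ to $\nu D$. Hence the lower long-run average of $\mathbb P(\mathcal G^c)$ is at least $1/(2D)$. Since $\ell(t+4d)\ge|r(t)|^2$ and $D^2\delta^{0.1}\to0$, inequality (8) yields

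$$J^*\ge\frac{\theta^2}{4D^2}=\delta^{2.4+o(1)}. \tag{9}$$

*Conclusion.* To obtain $W>0$, add a sufficiently small multiple $2^{-\mathrm{poly}(K)}$ of the identity to $W$. Each of the two plants can imitate any policy for the other. By Lemma 1, $\sqrt{J^*}$ then changes by at most $\delta^2$. By (7) and (9), we have $J^*<\delta^{2.9}$ if $z\in\mathcal L$ and $J^*>\delta^{2.5}$ otherwise. The gap is $2^{0.4K}$, which is at least $2^{\Lambda^\varepsilon}$ for some $\varepsilon>0$ because $\Lambda\le K^{O(1)}$. Choosing $\mathcal L$ EXPTIME-complete proves hardness.

By the time hierarchy theorem [15], some $\mathcal L\in$ EXPTIME cannot be decided in deterministic time $O(2^{|z|})$. Apply the reduction to this language, and decrease $\varepsilon$ so that $\Lambda^\varepsilon=o(|z|)$. An approximation in time $O(2^{\Lambda^\varepsilon})$ would decide it in time $2^{o(|z|)}$, a contradiction. ∎

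For stable plants, the classification is exact.

**Theorem 2.** Fix a token bucket of finite size or an actuator scheduling network. If $A$ is Schur and $W>0$, then $J^*$ can be approximated within a factor 2 in time $2^{\mathrm{poly}(\Lambda)}$. On this class, approximation is therefore EXPTIME-complete.

*Proof.* We write $\Gamma$ for various bounds of size $2^{\mathrm{poly}(\Lambda)}$. Since $J^*\ge\operatorname{tr}(QW)\ge1/\Gamma$, it suffices to compute $\sqrt{J^*}$ up to a suitable error $2^{-\mathrm{poly}(\Lambda)}$. Let $V_N$ be the optimal undiscounted $N$-step cost from *rest*, meaning zero state, zero held input and a full bucket. The zero input shows that $J^*\le\Gamma$ and $V_N\le\Gamma N$. We claim that

$$\bigl|\sqrt{J^*}-\sqrt{V_N/N}\bigr|\le\Gamma N^{-1/4}. \tag{10}$$

Take an $N$-step policy with cost at most $V_N+1$. Among its last $\lceil\sqrt N\rceil$ steps, there is a time with $\mathbb E\ell\le\Gamma\sqrt N$. Stop there, and spend $O(1)$ steps to set the held input to zero and refill the bucket. The extra cost and the final mean square state are at most $\Gamma\sqrt N$. Repeat this episode forever on a virtual plant whose state is reset each time. Lemma 1, with the resets viewed as disturbances, gives the upper bound on $J^*$ in (10).

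Conversely, a nearly optimal policy has a window of $N+\lceil\sqrt N\rceil$ steps with average expected cost at most $J^*+1/N$. Among its first $\lceil\sqrt N\rceil$ steps, there is a time with $\mathbb E\ell\le\Gamma\sqrt N$. Starting from rest, sample a virtual history up to that time, transmit its held input, refill the bucket, and then imitate the policy. A full bucket admits every schedule that the virtual one admits. Lemma 1 gives the other half of (10). For actuator scheduling, the steps concerning the hold and the bucket are omitted.

It remains to compute $V_N$ for $N=2^{\mathrm{poly}(\Lambda)}$. Quantize $w$ to a rational law with exponentially many atoms of norm at most $\Gamma$ and exponentially small mean square error. By imitation and Lemma 1, the effect on $\sqrt{V_N/N}$ is exponentially small.

In the quantized problem, the square root of each optimal cost-to-go is $\Gamma$-Lipschitz in $x$, again by Lemma 1. After an optimal step, at least one outcome has a cost-to-go no larger than before. For every outcome, the square root therefore grows by at most $\Gamma$. Since $Q,R>0$, all optimal states and inputs are bounded by $\Gamma N$.

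Round states and inputs to an exponentially fine grid in a ball of twice this radius, and assign infinite cost to leaving the ball. Rounding preserves held and zero inputs, so the rounded and unrounded problems can imitate each other's optimal policies. By Lemma 1, their values agree to the required accuracy. Dynamic programming solves the rounded problem in exponential time. ∎

### 5.2 The online decision

A controller does not need to know the optimal cost. The next result shows that it cannot avoid the computation nevertheless.

**Theorem 3.** Fix a token bucket with $g<c\le b<\infty$ or actuator scheduling with $M\ge2$. There is $\varepsilon>0$ such that the following holds, even for Schur $A$ and the input dimensions of Theorem 1.

(a) For $W\ge0$ and a discount factor $\vartheta<1$ given in the instance, finding a $2^{\Lambda^\varepsilon}$-acceptable first decision is EXPTIME-hard. It is impossible in deterministic time $O(2^{\Lambda^\varepsilon})$.

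(b) For $W=0$ and $\vartheta=1$, finding such a decision is PSPACE-hard.

*Proof.* For (a), use the unmodified verifier of Lemma 3, and let $\vartheta=1-1/D$. Let $k_0\in(4p,5p)$ be the start of the cell that carries the claim in $s_4$. Run the truthful policy without disturbance up to time $k_0$, with the first three replies equal to 0. This prefix does not depend on the claim and is computable in polynomial time. Take the resulting state, held input and bucket level $c-g$ as initial conditions. We keep the original time labels.

Continuing truthfully with the true claim costs at most $D\delta^{3-o(1)}=\delta^{3-o(1)}$, by Lemma 4(a). The first decision of this continuation reveals whether $z\in\mathcal L$.

Consider a policy with a different first decision. We apply Lemma 5 with $t_0=2p$ to the prefix and its continuation. Here $a(t_0)\ge1/2$, $t_y=t_f=2p$ and $y_*>0$. The residuals charged before $k_0$ are deterministic and smaller than $\theta$ by Lemma 4.

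Suppose that all later residuals in $\mathcal I$ are at most $\theta$, and that $|\xi(jp)|\ge\delta^{0.1}$ for $j\in[5,T]$. Then every grid interval in $\mathcal I$ contains a cell. From level $c-g$, the bucket allows at most

$$\lfloor(c-g+gid)/c\rfloor=i\nu d$$

transmissions in $i$ intervals, so all these intervals are pure. For actuator scheduling, purity is automatic. The first cell therefore spells the false claim. By Lemma 5, the strings $s_3,\dots,s_{T-1}$ are consistent, and their coins from round 5 on are given by the signs of $\xi(jp)$. By Lemma 3, this has probability at most $1/2$.

With probability at least $1/2-T\delta^{0.1}\ge1/4$, some residual charged in $[k_0,k_0+D)$ thus exceeds $\theta$. The cost is at least $\vartheta^D\theta^2/4\ge\theta^2/16$. Only the truthful decision is therefore $\delta^{-0.4}$-acceptable, and (a) follows as in Theorem 1.

For (b), take a PSPACE-complete language and the verifier that ignores coins. Set $W=0$ and delete (4). The truthful continuation costs at most $\delta^{3-o(1)}$ by Lemma 4(b). After any other first decision, parts (a) and (b) of Lemma 5 show as above that some residual exceeds $\theta$. The cost is then at least $\theta^2$. ∎

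**Remark 1.** Theorem 3(b) concerns the disturbance-free setting of [1]. Consider the MPC scheme of that paper without state and input constraints, with a horizon polynomial in $\Lambda$, terminal matrices computed in polynomial time, and ties between schedules resolved lexicographically. For each schedule, its optimization is an equality-constrained least squares problem. Its first decision is thus computable in polynomial time with an NP oracle. Unless PSPACE $=$ P$^{\mathrm{NP}}$, there are plants on which it fails to come within a factor $2^{\Lambda^\varepsilon}$ of the optimal cost, even though every mixed-integer program is solved exactly.

**Remark 2.** With disturbances and discounting, Theorem 3(a) excludes every deterministic scheme whose offline design and first online step together take polynomial time. Unless PSPACE $=$ EXPTIME, it also excludes every such scheme with polynomial memory, however long it runs.

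## 6 Summary and Outlook

We determined the complexity of near-optimal LQG co-design for stable plants over a token bucket network and under actuator scheduling. Whenever the network restricts the controller, approximating the optimal average cost is EXPTIME-complete, and an exponential worst-case running time is provably necessary for deterministic algorithms. For discounted cost, the lower bound applies to a single online decision. Short-horizon schemes can thus guarantee convergence, but no deterministic polynomial-time scheme can guarantee near-optimality in this sense for all plants.

The hard plants have a large order, an ill-conditioned state weight and one slow pole. The results leave open what can be guaranteed at fixed order or under bounds on the conditioning. The construction also needs several inputs per packet, and it would be interesting to know whether the lower bound persists for a single input behind a zero-order hold.
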